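\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\n}{\nabla}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Gb}{\overline{G}}
\DeclareMathOperator{\diver}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A tunnelling selection rule for degenerate QDD]{A tunnelling selection rule in the semi-classical limit of optimal design for the degenerate quantum drift-diffusion model}
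\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the stationary unipolar quantum drift-diffusion model, and the design of its doping profile, for a degenerate electron gas in up to three dimensions. The classical model then has depletion zones and leaves the Fermi levels of floating islands of electrons undetermined. We show that, at any bias, quantum states with bounded dopings subconverge to classical ones. The main result concerns off-states, in which finitely many occupied wells are separated by sufficiently thick barriers higher than the applied voltages. We impose a condition on the tunnelling paths, which is automatic if each barrier touches at most two wells. An off-state is then a limit of quantum states with convergent dopings if and only if its Fermi levels obey a Kirchhoff rule on a finite network of Agmon distances. This identifies the $\Gamma$--limit of the design problem at such states. In an example, the quantum minima converge to a value strictly above the classical minimum. For two-terminal devices without floating wells we also find the exponential rate of the leakage current at any bias.
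\end{abstract}

\maketitle

\section{Introduction}

When a semiconductor device is switched off, depleted layers separate the regions that hold electrons. Some of these regions, such as floating gates and quantum dots, touch no contact. At low temperature they exchange charge only by tunnelling. An engineer who chooses the doping profile needs to know how much charge they keep and how much current leaks through them.

The choice of the doping has been treated as an optimal control problem for the drift-diffusion equations \cite{BurPin,HinPin}. The same has been done in \cite{UntVol} for the quantum drift-diffusion (QDD) model \cite{AncIaf}, which contains the Bohm potential with a scaled Planck constant $\e$. The limit $\e\to0$ of the stationary states goes back to Ben Abdallah and Unterreiter \cite{AbdUnt}; see \cite{BCD} for boundary layers. Pinnau, Rau, Schneider and Tse \cite{PRST} asked whether the classical design problem can replace the quantum one for small $\e$, and gave a positive answer by $\Gamma$--convergence. Their argument uses isolated classical solutions and a positive lower bound for the density. That bound requires the enthalpy $h$ to be unbounded below at zero density.

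For a degenerate electron gas one has $h(0)=0$, and both ingredients are lost. The classical model has vacuum solutions \cite{MarUnt}, and each floating island carries a free Fermi level, so that one doping has a continuum of states. The semi-classical limit with vacuum is known in thermal equilibrium \cite{Unt}, where the Fermi level is constant. For stationary states under bias we know of no such result. Tunnelling in the QDD model has been studied numerically \cite{HSWF} and by formal asymptotics \cite{BBH}.

Which classical states are limits of quantum ones? We first prove, at any bias, that quantum states with bounded dopings subconverge to classical states. We then answer the question for \emph{off-states}. These have finitely many occupied wells, separated by sufficiently thick barriers that exceed the applied voltages. We require that the relevant tunnelling paths between two wells are not obstructed by a third. This always holds in one dimension and in layered devices. If the doping may vary with $\e$ and converges, an off-state is a limit exactly when it satisfies a Kirchhoff rule in which sums of conductances are replaced by minima of tunnelling distances (Theorem~\ref{thm:main}). Thus currents of size $e^{-c/\e}$ leave behind a constraint of order one, and the quantum design problem need not converge to the classical one.

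Our strategy is to study $-\e\log\sqrt n$, where $n$ is the density. The distances and the weighted estimates come from the linear theory of tunnelling \cite{Agmon,HelSjo}. Bottleneck rules for exponentially small rates are familiar from \cite{AHL,FreWen}, and rates that adjust themselves to a tie occur in the nonlinear metastability problem of \cite{FreKor}. There are two new difficulties here. First, the Agmon metric depends on the Fermi potential, which is unknown and becomes discontinuous inside the barriers. We show that it stays constant along unobstructed paths. Second, the Fermi levels depend on prefactors that the distances do not see. We therefore build recovery sequences by a feedback law for the doping, and use the selection rule itself to show that the feedback reaches its target.

Section~2 contains the state system and the results valid at any bias, and Section~3 the design problem. The selection rule is proved in Section~4 and applied to minimizers in Section~5. Section~6 gives the counterexample and the leakage law, and Section~7 lists what remains open. The estimates are proved in the two appendices.

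\section{State System}

\begin{assumption}\label{ass}
\begin{enumerate}
\item $\Omega\subset\rr^d$, $d\le3$, is a bounded Lipschitz domain. The contacts $\Gamma_1,\dots,\Gamma_M\subset\partial\Omega$ are nonempty, disjoint, compact and connected. For some $c>0$ they satisfy $\mathcal H^{d-1}(\Gamma_i\cap B(x,r))\ge cr^{d-1}$ for all $x\in\Gamma_i$ and $r\le1$.
\item The enthalpy $h$ is an increasing homeomorphism of $[0,\infty)$.
\item The contact data are constants $\rho_i>0$ and $U_i$, with $0=\min U_i<\max U_i=:U$.
\item The external potential $V_{\rm ext}\in H^1(\Omega)\cap C(\Ob)$ equals $U_i-h(\rho_i^2)$ on $\Gamma_i$.
\end{enumerate}
\end{assumption}

\begin{example}
Up to constants, a degenerate gas has $h(t)=t$ in two dimensions and $h(t)=t^{2/3}$ in three. A harmonic $V_{\rm ext}$ with zero normal derivative off the contacts gives the state equations of \cite{PRST}. Other choices describe insulated gates or graded band offsets.
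\end{example}

Let $H^1_D$ be the space of $H^1$ functions that vanish on $\Gamma_D=\bigcup\Gamma_i$. Fix $\lambda>0$ and let $\Phi[f]\in H^1_D$ be the weak solution of $-\lambda^2\Delta\Phi=f$ with Neumann conditions off $\Gamma_D$. The operator $\Phi$ preserves positivity and is compact from $L^2(\Omega)$ into $H^1(\Omega)\cap C(\Ob)$, cf.~\cite{ElsReh}. The admissible dopings form the set $\mathcal C=C_{\rm ref}+H^1_D$, where $C_{\rm ref}\in H^1(\Omega)$. The QDD system reads
\begin{subequations}\label{QDD}
\begin{align}
-\e^2\Delta\rho+\rho\big(h(\rho^2)+V-S\big)&=0,\label{eqrho}\\
V&=V_{\rm ext}+\Phi[\rho^2-C],\label{eqV}\\
-\diver(\rho^2\n S)&=0,\label{eqS}
\end{align}
\end{subequations}
with $\rho=\rho_i$, $S=U_i$ on $\Gamma_i$ and Neumann conditions elsewhere. Solutions are weak, with $\rho,S\in H^1\cap L^\infty$ and $\inf\rho>0$. We write $\Xi_\e$ for the set of the resulting pairs $(n,C)$, $n=\rho^2$.

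Put
\[
g(z)=h^{-1}(z^+),\qquad H(t)=\int_0^th,\qquad p(t)=th(t)-H(t),
\]
so that $p(g(z))=\int_0^zg$. The set $\Xi_0$ of \emph{classical states} consists of the pairs $(n,C)$ with $0\le n\in L^\infty$, $p(n)\in H^1$, $p(n)=p(\rho_i^2)$ on $\Gamma_i$, and
\[
\int_\Omega\big(\n p(n)+n\n V\big)\cdot\n\varphi\,dx=0\quad\forall\varphi\in H^1_D,\qquad V=V_{\rm ext}+\Phi[n-C].
\]

Throughout, $\e$ tends to zero along a sequence and $L$ denotes constants independent of $\e$. Open sets and their boundaries are taken relative to $\Ob$.

\subsection{Preliminary results}
For bounded $z=S-V$, equation \eqref{eqrho} has exactly one positive solution. It minimizes
\begin{equation}\label{energy}
\int_\Omega\e^2|\n\rho|^2+H(\rho^2)-z\rho^2\,dx,
\end{equation}
which is strictly convex in $\rho^2$. The maximum principle gives
\[
0\le S\le U,\qquad V\ge V_{\rm ext}-\Phi[C],\qquad \rho^2\le g(U-\min V).
\]
For fixed $\e$, the proof of Lemma~\ref{lem:scale} bounds $\rho$ from below. Hence Schauder's theorem gives a solution of \eqref{QDD} for every $C$, as in \cite{AbdUnt}. The next theorem and Proposition~\ref{prop:cells} are proved in Appendix~A.

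\begin{theorem}\label{thm:compact}
Let $(\rho_\e^2,C_\e)\in\Xi_\e$ and $C_\e\rightharpoonup C$ in $H^1(\Omega)$. Then $\rho_\e^2-g(S_\e-V_\e)\to0$ in $L^2(\Omega)$. Along a subsequence,
\[
\rho_\e^2\to n\ \text{in }L^2,\qquad V_\e\to V\ \text{in }H^1\cap C(\Ob),\qquad \rho_\e^2\n S_\e\rightharpoonup\n p(n)+n\n V\ \text{in }L^2,
\]
where $(n,C)\in\Xi_0$.
\end{theorem}

For the recovery sequences we need a slightly larger class of solutions. Let $\mathcal I(x)$ be a closed interval that meets $[0,U]$ and depends measurably on $x$. Let $\beta(x,S)=S-\Pi_{\mathcal I(x)}S$, where $\Pi$ is the nearest point projection. An \emph{admissible sequence} consists of potentials $V_\e$ converging uniformly to some $V\in C(\Ob)$ with $V=V_{\rm ext}$ on $\Gamma_D$, together with solutions $(\rho_\e,S_\e)$ of \eqref{eqrho} and
\begin{equation}\label{eqpen}
-\diver(\rho^2\n S)+\rho^2\beta(x,S)=0
\end{equation}
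under the same boundary conditions. The choice $\mathcal I=\rr$ gives back \eqref{eqS}. In all cases $0\le S_\e\le U$, the $\rho_\e$ are uniformly bounded, and $S_\e$ minimizes
\[
\int_\Omega\rho_\e^2\big(|\n S|^2+\beta(x,S)^2\big)\,dx
\]
for its boundary values. We call the minimum $P_\e$. For $\beta=0$ it is the dissipated power.

The \emph{Agmon distance} $\dd_s(x,y)$ at level $s$ is the infimum of $\int\sqrt{(V-s)^+}\,d\ell$ over rectifiable curves in $\Ob$ from $x$ to $y$. The distance to the empty set is $+\infty$.

\begin{proposition}\label{prop:cells}
Every admissible sequence has a subsequence along which
\[
-\e\log\rho_\e\to u\ \text{uniformly},\qquad -\tfrac\e2\log P_\e\to m\in[0,\infty).
\]
Here $u\ge0$ is Lipschitz and vanishes on $\Gamma_D\cup\{V<0\}$. Call the components of $\{u<m\}$ \emph{cells}. The subsequence can be chosen such that:
\begin{enumerate}
\item[(i)] On each cell $A$, $S_\e$ converges locally uniformly to a constant $s$, its \emph{level}.
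\item[(ii)] If $x\in A$ and $u(x)+\dd_s(x,y)<m$, then $y\in A$ and $u(y)\le u(x)+\dd_s(x,y)$.
\item[(iii)] On $A$ we have $\dd_s(\cdot,A\cap\{V\le s\})\le u\le\dd_s(\cdot,A\cap\{V<s\})$.
\item[(iv)] If $\beta=0$, then $m$ is the least $t$ for which a component of $\{u\le t\}$ contains two contacts with different voltages.
\end{enumerate}
\end{proposition}

From now on we pass to such subsequences without comment.

\section{Optimization Problem}

We give $X=L^2(\Omega)\times\mathcal C$ strong convergence in the first factor and weak $H^1$ convergence in the second.

\begin{assumption}
The cost is $J(n,C)=J_a(n)+J_b(C)$. The part $J_a$ is continuous on $L^2(\Omega)$ and bounded below. The part $J_b$ is continuous, weakly lower semicontinuous and coercive on $\mathcal C$.
\end{assumption}

\begin{example}
The tracking functional of \cite{PRST},
\begin{equation}\label{cost}
J(n,C)=\tfrac12\|n-n_d\|_{L^2}^2+\tfrac\gamma2\|\n(C-C_{\rm ref})\|_{L^2}^2,\qquad\gamma>0,
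\end{equation}
is of this type.
\end{example}

For $\e\ge0$ let $\J_\e=J$ on $\Xi_\e$ and $\J_\e=+\infty$ elsewhere.

\begin{problem}
Minimize $\J_\e$ over $X$.
\end{problem}

For $\e>0$ a minimizer exists, by the bounds of Section~2 and the direct method, as in \cite{PRST,UntVol}.

\section{$\Gamma$--Convergence for the Semi-classical Limit}

\begin{definition}\label{def:off}
Let $(n,C)\in X$ and $V=V_{\rm ext}+\Phi[n-C]$. The pair is an \emph{off-state} if there are disjoint compact \emph{wells} $D_1,\dots,D_N\subset\Ob$ and \emph{levels} $s_i\in[0,U]$, with $\Gamma_i\subset D_i$ and $s_i=U_i$ for $i\le M$, such that the following holds. Put $D=\bigcup D_i$ and $G=\Omega\setminus D$.
\begin{enumerate}
\item[(O1)] $G$ is a finite union of Lipschitz domains with disjoint closures, the \emph{barriers}, and $V>U$ on $\Gb$.
\item[(O2)] $n=g(s_i-V)$ in $D_i$ and $n=0$ in $G$. The \emph{island} $K_i=D_i\cap\{V\le s_i\}$ is the closure of $D_i\cap\{V<s_i\}$.
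\item[(O3)] There are $x_i\in D_i$, with $x_i\in\Gamma_i$ for $i\le M$ and $V(x_i)<0$ for $i>M$, such that
\[
\dd_{s_i}(x_i,\cdot)<\mu:=\tfrac12\min_{k\ne l}\dd_U(D_k,D_l)\quad\text{on }D_i.
\]
\end{enumerate}
The wells with $i>M$ are called \emph{floating}.
\end{definition}

\begin{remark}\label{rem:cont}
An off-state is a classical state with zero current. If it has a floating well, it is not isolated. Indeed, replace the floating levels by nearby values $\sigma_i$ and keep the others. The monotone problem $W=\Phi[\sum_i1_{D_i}(g(\sigma_i-V-W)-n)]$ has a solution with $|W|\le\max|\sigma_i-s_i|$. This gives a classical state with the same doping and potential $V+W$.
\end{remark}

We attach a network to an off-state. Let $\dd^G_s$ be the Agmon distance along curves in $\Gb$. For $x\in\Gb$ and $i\ne j$ put
\begin{equation}\label{network}
\begin{aligned}
v_i(x)&=\min_{y\in D_i\cap\Gb}\big\{\dd_{s_i}(K_i,y)+\dd^G_{s_i}(y,x)\big\},\\
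m_{ij}&=\min_{\Gb}\max\{v_i,v_j\}.
\end{aligned}
\end{equation}
The function $v_i$ is infinite on the barriers that do not touch $D_i$. On the others it is Lipschitz, with $|\n v_i|^2\le V-s_i$, and its values are realized by minimizing curves. A pair $ij$ with $m_{ij}<\infty$ is an \emph{edge} of \emph{weight} $m_{ij}$. The resulting graph is connected, because $\Omega$ is.

A point $z$ at which $m_{ij}$ is attained is a \emph{junction} of $ij$. The curves realizing $v_i(z)$ and $v_j(z)$ are its \emph{tunnelling paths}. We have $m_{ij}\ge\mu$, whereas $\dd_{s_i}(K_i,\cdot)<\mu$ on $D_i$. It follows that
\begin{equation}\label{junction}
v_i(z)=v_j(z)=m_{ij},
\end{equation}
since otherwise a step back along the path of the larger function would lower the maximum.

\begin{definition}
An edge is \emph{essential} if it has least weight among the edges leaving some nonempty set of floating wells. An edge $ij$ is \emph{unobstructed} if $v_l>\min\{v_i,v_j\}$ on all its tunnelling paths for all $l\ne i,j$. An off-state is \emph{unobstructed} if all its essential edges are.

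An off-state is \emph{balanced} if every nonempty set $Q$ of floating wells with a common level $s$ has the following property. Among the edges of least weight leaving $Q$, one leads to a level $\ge s$ and one, possibly the same, leads to a level $\le s$.
\end{definition}

If each barrier touches at most two wells, the off-state is unobstructed, since $v_l=\infty$ on the paths in question. This covers all off-states for $d=1$. Our main result is the following.

\begin{theorem}[Selection rule]\label{thm:main}
Let Assumption~\ref{ass} hold and let $(n,C)$ be an unobstructed off-state.
\begin{enumerate}
\item[(i)] If $(n_\e,C_\e)\in\Xi_\e$ converges to $(n,C)$ in $X$ along some sequence $\e\to0$, then $(n,C)$ is balanced.
\item[(ii)] If $(n,C)$ is balanced, there are $(n_\e,C_\e)\in\Xi_\e$, for all small $\e>0$, that converge to $(n,C)$ strongly in $L^2(\Omega)\times H^1(\Omega)$.
\end{enumerate}
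\end{theorem}

\begin{remark}[Monotone paths]\label{rem:paths}
In a balanced state, each edge $kl$ with $s_k>s_l$ lies on a path from a contact well to a contact well along which the levels do not increase. The other edges of this path can be taken essential and of weight at most $m_{kl}$.

To see this, start from $Q=\{k\}$ and stop as soon as a contact well is met. Otherwise follow an edge of least weight from $Q$ to a level that is not lower. If the level is equal, add the new well to $Q$. If it is higher, restart from the new well. At each stage the edge by which we entered $Q$ also leaves $Q$, so the weights never exceed $m_{kl}$. The other half of the path is built downwards from $l$.

For a chain of wells between two contacts, balance therefore means that the levels are monotone and drop only across edges of maximal weight.
\end{remark}

The proof rests on two lemmata, which are proved in Appendix~B. They concern a given off-state $(n,C)$ and an admissible sequence, with limit potential $\tilde V$, of one of two kinds:
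\begin{enumerate}
\item[(a)] solutions of \eqref{QDD} converging to $(n,C)$ in $X$; here $\tilde V=V$ and we put $\eta=0$;
\item[(b)] $\mathcal I=[s_i-\eta,s_i+\eta]$ on each floating well $D_i$, and $\mathcal I=\rr$ elsewhere.
\end{enumerate}
Let $\tilde\mu$ be defined like $\mu$, with $\tilde V$ in place of $V$.

\begin{lemma}\label{lem:wells}
If $\omega=\eta+\|\tilde V-V\|_\infty$ is small, each $D_i$ lies in a cell. Its level $\sigma_i$ equals $U_i$ for $i\le M$ and satisfies $|\sigma_i-s_i|\le\eta$. Moreover $\max_Du<\tilde\mu\le m$. The quantity $\max_{D_i}|u-\dd_{s_i}(K_i,\cdot)|$ vanishes if $\omega=0$, and tends to zero with $\omega$ uniformly over all such sequences.
\end{lemma}

The \emph{network of the sequence} is given by \eqref{network} with $\tilde V$, $\sigma_i$ and $u(y)$ in place of $V$, $s_i$ and $\dd_{s_i}(K_i,y)$.

\begin{lemma}\label{lem:kirchhoff}
In the situation of Lemma~\ref{lem:wells}, let the essential edges of the network of the sequence be unobstructed. Let $Q$ be a nonempty set of floating wells with a common level $\sigma$. If $\beta(\cdot,S_\e)\ge0$ on these wells for small $\e$, then an edge of least weight leaving $Q$ leads to a level $\ge\sigma$. The same holds with both inequalities reversed.
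\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (a) the two networks coincide by Lemma~\ref{lem:wells}, and $\beta=0$. So (i) follows from Lemma~\ref{lem:kirchhoff}.

For (ii), let $\E$ be the set of essential edges. It connects every floating well to a contact well, since an essential edge leaves every set of floating wells.

We first note that the network is stable. The Agmon metrics are nondegenerate on $\Gb$. Suppose that the potential, the levels and the initial values in \eqref{network} converge uniformly. Then the $v_i$ and the weights converge. Minimizing curves have Euclidean length at most some $L_0$, and tunnelling paths subconverge to tunnelling paths. Hence, for all nearby data, \emph{every essential edge belongs to $\E$ and is unobstructed.}

\emph{Step 1: controls for the weights.} For $e\in\E$ let $Z_e$ be the set of its junctions and $\Lambda_e$ the union of its tunnelling paths. Both are compact. On $Z_e$, the minimum $\min_lv_l$ is attained by both ends of $e$, and on $\Lambda_f$ it is attained only by ends of $f$. So $Z_e\cap\Lambda_f=\emptyset$ for $f\in\E\setminus\{e\}$.

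Choose $\mu_0<\mu$ with $\dd_{s_i}(K_i,\cdot)<\mu_0$ on $D_i$, and put $D_i'=\{\dd_{s_i}(K_i,\cdot)\le\mu_0\}$. A curve from $K_i$ of Agmon length less than $\mu$ meets no other well. Thus $v_i\le\mu_0$ on $D_i'\cap\Gb$, and $Z_e$ misses $D_i'$. Take a Lipschitz function $\psi^0_e\ge0$ that equals $1$ near $Z_e$ and whose support misses all $D_i'$ and all $\Lambda_f$, $f\ne e$.

Since $\partial\Omega$ is only Lipschitz, we smooth $\psi_e^0$ with the wave equation, following \cite{CGT}. Let $\mathcal A=-\Delta$ with form domain $H_D^1$. For an even $\varphi\in C_c^\infty(-1,1)$ with integral one, put
\[
\psi_e=T_r\psi_e^0,\qquad T_r=\int\varphi(t)\cos(tr\sqrt{\mathcal A})\,dt.
\]
Then $\psi_e$ lies in the domain of every power of $\mathcal A$. Hence $\psi_e=\Phi[f_e]$ with $f_e=\lambda^2\mathcal A\psi_e\in H^1_D$. By finite propagation speed, $T_r$ enlarges supports by at most $r$ and reproduces constants away from $\Gamma_D$. Moreover $\|T_r\|_{L^2\to L^\infty}\le Lr^{-d/2}$, because this holds for $(1+r^2\mathcal A)^{-1}$ when $d\le3$. Applying this bound to $(\psi_e^0-\psi_e^0(x))1_{B(x,2r)}$ gives $\|\psi_e-\psi^0_e\|_\infty\le Lr$.

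Consider a curve in $\Gb$, of length at most $L_0$, from $D$ to a point near $Z_e$. It runs at least a fixed length in $\{\psi_e^0=1\}$. We fix $r$ so small that $\psi_e$ keeps the support properties of $\psi_e^0$, and that adding a small multiple $\theta_e\psi_e$ to $V$ changes the Agmon length of each such curve strictly, with the sign of $\theta_e$. For $\theta\in[-\delta,\delta]^\E$ put
\[
C_\theta=C-\sum_e\theta_ef_e,\qquad V_\theta=V+\sum_e\theta_e\psi_e.
\]
For small $\delta$, the pair $(n,C_\theta)$ is an off-state with potential $V_\theta$. Its initial values in \eqref{network} do not depend on $\theta$, since $V_\theta=V$ on $D_i'$. Its weights satisfy
\begin{equation}\label{tune}
m_e(\theta)<m_e\ \text{ if }\theta_e=-\delta,\qquad m_e(\theta)>m_e\ \text{ if }\theta_e=\delta.
\end{equation}
In the first case the old tunnelling paths of $e$ become shorter. In the second, the new paths are close to old ones. They therefore miss the supports of the other $\psi_f$ and end near $Z_e$, so they are shorter in the old metric.

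\emph{Step 2: a feedback system.} Fix such a $\delta$, and let $\eta>0$. With $\mathcal I$ as in (b), we solve \eqref{eqrho} and \eqref{eqpen} with the potential $V_\theta+W$, coupled to
\begin{equation}\label{feedback}
\begin{aligned}
W&=\Pi_{[-2\eta,2\eta]}\Phi[\rho^2-n],\\
\theta_{ij}&=\Pi_{[-\delta,\delta]}\big(\theta_{ij}+|s_i-s_j|-|\bar S_i-\bar S_j|\big),\qquad ij\in\E.
\end{aligned}
\end{equation}
Here $\bar S_i$ is the mean of $S$ over $D_i$. To find a solution, take $S\in L^2(\Omega;[0,U])$, $W\in C(\Ob;[-2\eta,2\eta])$ and $\theta\in[-\delta,\delta]^\E$. Compute $\rho$ from \eqref{eqrho}, a new $S$ from \eqref{eqpen}, and new $W,\theta$ from the right-hand sides of \eqref{feedback}. For fixed $\e$ this map is continuous and compact, so Schauder's theorem applies.

As $\e\to0$, a subsequence of these solutions is admissible, with $\theta_\e\to\theta$ and $\|\tilde V-V_\theta\|_\infty\le2\eta$. We apply Lemma~\ref{lem:wells} to $(n,C_\theta)$. Since $\theta$ ranges over a compact set, $\eta$ can be fixed so small that two things hold for every such subsequence. The essential edges of its network lie in $\E$ and are unobstructed, and its weights $\tilde m_e$ satisfy \eqref{tune} in place of $m_e(\theta)$. Then \eqref{feedback} gives, for $ij\in\E$,
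\begin{equation}\label{mono}
\begin{aligned}
|\sigma_i-\sigma_j|>|s_i-s_j|\ &\Longrightarrow\ \tilde m_{ij}<m_{ij},\\
|\sigma_i-\sigma_j|<|s_i-s_j|\ &\Longrightarrow\ \tilde m_{ij}>m_{ij}.
\end{aligned}
\end{equation}

\emph{Step 3: the levels are the prescribed ones.} Let $\tau_i=\sigma_i-s_i$. For small $\e$ we have $\beta\ge0$ on $D_i$ unless $\tau_i=-\eta$, and $\beta\le0$ unless $\tau_i=\eta$. By Lemma~\ref{lem:kirchhoff}, the construction of Remark~\ref{rem:paths} works for $(\sigma,\tilde m)$ if we also stop at such wells. The resulting path starts at a well with $\tau\le0$ and descends to a well with $\tau\ge0$.

For an oriented edge $e=kl$ in $\E$ write $\sigma_e=\sigma_k-\sigma_l$ and $s_e=s_k-s_l$. We say that $e$ has
\begin{itemize}
\item type A and price $\tilde m_e$ if $\sigma_e>\max\{0,s_e\}$;
\item type B and price $m_e$ if $s_e>\max\{0,\sigma_e\}$.
\end{itemize}
Every edge with $\tau_k\ne\tau_l$ has a type in at least one orientation. Suppose there is such an edge, and choose a typed edge $e$ of least price $t$.

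Let $e$ have type A. Take the path through $e$ for $(\sigma,\tilde m)$. Its edges $f$ have $\sigma_f\ge0$ and $\tilde m_f\le t$. If $s_f>\sigma_f$ for one of them, then $f$ has type B and price $m_f<\tilde m_f\le t$ by \eqref{mono}, which is impossible. So $\tau$ does not increase along the path, and it decreases strictly across $e$. This contradicts the signs of $\tau$ at the two ends.

Let $e$ have type B. Take the path through $e$ for the balanced network $(s,m)$. An edge $f$ on it with $\sigma_f>s_f$ would have type A and price $\tilde m_f<m_f\le t$. So $\tau$ does not decrease along the path, and it increases strictly across $e$. But $\tau$ vanishes at both ends.

Hence $\tau$ is constant along $\E$. Therefore $\sigma_i=s_i$ for all $i$.

\emph{Step 4: removing the modifications.} Now $S_\e\to s_i$ uniformly on $D_i$, so $\beta(\cdot,S_\e)=0$ for small $\e$. Also $(S_\e-V_\e)^+$ converges uniformly to a continuous function $z$, equal to $(s_i-\tilde V)^+$ on $D_i$ and to $0$ on $G$. Compare $\rho_\e$ in \eqref{energy} with Lipschitz approximations of $\sqrt{g(z)}$ that have the right boundary values. As in the proof of Theorem~\ref{thm:compact}, this gives $\rho_\e^2\to\tilde n=g(z)$ in $L^2$.

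Put $W_0=\Phi[\tilde n-n]$. On $D$ we have $\tilde V=V+\Pi_{[-2\eta,2\eta]}W_0$, so $(\tilde n-n)W_0\le0$. Testing with $W_0$ yields $W_0=0$ and $\tilde n=n$. Thus the first projection in \eqref{feedback} is inactive for small $\e$, and $(\rho_\e^2,C_{\theta_\e})\in\Xi_\e$.

Every sequence $\e\to0$ has a subsequence with these properties. So $(\rho_\e^2,C_{\theta_\e})\in\Xi_\e$ for all small $\e$, and $\rho_\e^2\to n$. Finally $\|C_{\theta_\e}-C\|_{H^1}\le\delta\sum_e\|f_e\|_{H^1}$, and the $f_e$ do not depend on $\delta$. A diagonal argument with $\delta\to0$ ends the proof.
\end{proof}

\section{Convergence of Minima and Minimizers}

We use sequential $\Gamma$--limits in $X$, cf.~\cite{DalMas}.

\begin{theorem}\label{thm:gamma}
We have $\Gamma\text{--}\liminf\J_\e\ge\J_0$ on $X$. At every unobstructed off-state $x$ the $\Gamma$--limit exists, and
\[
\big(\Gamma\text{--}\lim_{\e\to0}\J_\e\big)(x)=\begin{cases}J(x)&\text{if $x$ is balanced},\\+\infty&\text{otherwise}.\end{cases}
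\]
\end{theorem}

\begin{proof}
The cost $J$ is lower semicontinuous in $X$ and continuous under strong convergence. The lower bounds follow from Theorems~\ref{thm:compact} and \ref{thm:main}(i). The upper bound follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{corollary}\label{cor:min}
Every sequence of minimizers $x_\e$ of $\J_\e$ has a subsequence converging in $X$ to some $x\in\Xi_0$. If $x$ is an unobstructed off-state, then it is balanced, and along this subsequence
\[
\lim\min\J_\e=J(x)=\min\{J(y):\ y\text{ is a balanced unobstructed off-state}\}.
\]
\end{corollary}

\begin{proof}
The states with doping $C_{\rm ref}$ show that the minima are bounded. Hence the optimal dopings are bounded, and Theorem~\ref{thm:compact} gives the subsequence. By Theorem~\ref{thm:gamma}, $x$ is balanced and
\[
J(x)\le\liminf\min\J_\e\le\limsup\min\J_\e\le J(y)
\]
for every balanced unobstructed $y$. We may take $y=x$.
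\end{proof}

\begin{corollary}\label{cor:gap}
Let $J$ be given by \eqref{cost}, where $(n_d,C_{\rm ref})$ is an unobstructed off-state that is not balanced. Then $\min\J_0=0<\liminf_{\e\to0}\min\J_\e$.
\end{corollary}

\begin{proof}
Quantum states whose cost tends to zero would converge to $(n_d,C_{\rm ref})$. This contradicts Theorem~\ref{thm:main}(i).
\end{proof}

\section{Two Model Devices}

In this section $M=2$, $U_1=0$ and $U_2=U$.

\subsection{A floating well}
Let $\Omega=(0,1)^d$, with contacts on the two faces where the first coordinate $\xi$ is $0$ and $1$. Take $h(t)=t$, $\rho_1=\rho_2=1$, $V_{\rm ext}=U\xi-1$, and any $\lambda,\gamma>0$.

Choose a smooth function $V_0(\xi)$ that equals $-1$ near both ends and has exactly four zeros, all simple. It is positive on two intervals $I_1<I_2$. We require $B_1<B_2$, where $B_k=\int_{I_k}\sqrt{V_0}$. Let $\chi(\xi)$ be smooth, equal to $0$ near $\xi=0$ and to $1$ near $\xi=1$, and put $V=V_0+U\chi$. As barriers take the slabs over intervals $G_k\Subset I_k$ so large that
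\[
\sum_k\int_{I_k\setminus G_k}\sqrt{V_0}<\tfrac12\min_k\int_{G_k}\sqrt{V_0}.
\]
Give the middle well $D_3$ the level $s_3=U/2$. Define $n_d$ by (O2) and put $C_{\rm ref}=n_d+\lambda^2V''$. This doping is Lipschitz, and the contacts are charge neutral.

\begin{proposition}
For these data, the cost \eqref{cost} and all small $U>0$, we have $\min\J_0=0<\liminf\min\J_\e$. If $d=1$, then $\min\J_\e$ converges to the minimum of $J$ over the balanced off-states.
\end{proposition}

\begin{proof}
For small $U$, the pair $(n_d,C_{\rm ref})$ is an unobstructed off-state. As $U\to0$ its weights $m_{k3}$ tend to $B_k/2$. So the only edge of least weight from $D_3$ leads to the level $0<s_3$, and Corollary~\ref{cor:gap} applies.

Let $d=1$. By Remark~\ref{rem:cont}, the same doping has an off-state with $s_3=0$ and cost $O(U^2)$. This state is balanced. Hence every limit of minimizers has cost $O(U^2)$, and its potential is within $O(U)$ of $V_0$ in $C^1$. For such a potential, (O1) and (O3) hold with any levels in $[0,U]$. The first paragraph of the proof of Lemma~\ref{lem:wells} then places each $D_i$ in a cell. By Theorem~\ref{thm:compact} the limit has the form (O2). The closure condition holds because the zeros of $V_0$ are simple. Now apply Corollary~\ref{cor:min}.
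\end{proof}

\subsection{Leakage through a single barrier}
The current through a two-terminal device is $I_\e=P_\e/U$. In the next result the barrier need not satisfy (O1) or (O3).

\begin{theorem}\label{thm:leak}
Let $(n_\e,C_\e)\in\Xi_\e$ converge in $X$ to a state with potential $V$. Assume that there is no floating well, in the sense that each $x$ with $V(x)\le U$ satisfies $\dd_U(x,\Gamma_2)=0$ or $\dd_{V(x)^+}(x,\Gamma_1)=0$. Put $v_1=\dd_0(\cdot,\Gamma_1)$ and $v_2=\dd_U(\cdot,\Gamma_2)$. Then
\[
-\tfrac\e2\log I_\e\to m^*:=\min_{\Ob}\max\{v_1,v_2\}.
\]
\end{theorem}

\begin{proof}
We show that $m=m^*$ in Proposition~\ref{prop:cells}. If $m>0$, the contacts lie in distinct cells $A_1,A_2$, and $A_i\supset\{v_i<m\}$ by (ii). Hence $m\le m^*$.

Next we show that $u\ge\min\{v_1,v_2,m\}$. By (iii), a cell $A$ of level $s$ contains points $x$ with $V(x)\le s$. If $v_2(x)=0$, then $A=A_2$. Otherwise $\dd_s(x,\Gamma_1)=0$, so $A=A_1$ by (ii); then $s=0$ and $v_1(x)=0$. Thus there are no other cells, and (iii) gives $u\ge v_i$ on $A_i$.

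Also $V>U$ on $\{0<v_2<m^*\}$. Indeed, a point $x$ of this set with $V(x)\le U$ would have $\dd_U(x,\Gamma_1)=0$. Some point of $\Gamma_1$ would then have $v_2<m^*$ and $v_1=0$, which is impossible.

Suppose that $m+2\delta<m^*$ for some $\delta>0$. Apply Lemma~\ref{lem:agmon} to $\rho_\e$ with $q=V-U$ and
\[
O=\{\delta/2<v_2<m+2\delta\},\qquad\phi=\min\{v_2-\delta/2,\ 2m+2\delta-v_2\}.
\]
Where $v_2=\delta/2$ we have $\phi=0$. Where $v_2=m+2\delta$ we have $v_1\ge m^*$, so $u\ge m\ge\phi$. The lemma gives $u\ge m+\delta/2$ on $\{v_2=m+\delta\}$. This set separates the contacts, which contradicts (iv).
\end{proof}

\begin{example}
Let $\Omega=(0,1)$ and $\Gamma_1=\{0\}$. Let $V$ first increase and then decrease, with $\{V>U\}=(a,b)$, and put $B=\int_a^b\sqrt{V-U}$. The WKB transmission probability at energy $U$ is $e^{-2B/\e}$ to exponential order. If $\int_0^a\sqrt{V^+}\ge B$, then $m^*=B$, so the QDD model reproduces the Fowler--Nordheim exponent. Otherwise $m^*<B$. In both cases
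\[
\tfrac12B\le m^*\le\tfrac12\int_0^1\sqrt{V^+}.
\]
At small bias the model therefore gives only half the WKB exponent. Compare the numerical and formal studies \cite{HSWF,BBH}.
\end{example}

\section{Conclusions}

For a degenerate gas, the classical equations hold in the semi-classical limit, but they do not suffice for design. Among unobstructed off-states, the missing information is exactly the balance condition. It can be checked on the classical state by computing finitely many Agmon distances.

We have not identified the $\Gamma$--limit on all of $X$. For conducting states, obstructed off-states and blocking states outside Definition~\ref{def:off}, we construct no recovery sequences. Theorem~\ref{thm:compact} and Proposition~\ref{prop:cells} still give necessary conditions there.

\appendix

\section{}

We consider an admissible sequence and put $u_\e=-\e\log\rho_\e$.

\begin{lemma}\label{lem:scale}
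There is $\alpha>0$ such that, for all $x,y\in\Ob$,
\[
|u_\e(x)-u_\e(y)|\le L(|x-y|+\e),\qquad|S_\e(x)-S_\e(y)|\le L(|x-y|/\e)^\alpha.
\]
\end{lemma}

\begin{proof}
Rescale lengths by $\e$, so that \eqref{eqrho} has bounded coefficients. Near $\partial\Omega$, flatten the boundary and reflect evenly. We use Harnack's inequality away from $\Gamma_D$ and the H\"older estimate up to $\Gamma_D$. The latter is uniform by Assumption~\ref{ass}(1); see \cite[Ch.~8]{GilTru} and \cite{ElsReh}.

The H\"older estimate gives $\rho_\e\ge\rho_i/2$ within a distance $c\e$ of $\Gamma_i$. Together with Harnack's inequality elsewhere, this bounds the oscillation of $\log\rho_\e$ on every ball of radius $\e$. A chain of balls gives the first claim. After division by $\rho_\e(x)^2$, the rescaled equation \eqref{eqpen} is uniformly elliptic near $x$ and has a bounded right-hand side. This gives the second claim.
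\end{proof}

So $u_\e\to u$ uniformly along a subsequence, where $u\ge0$ is Lipschitz and vanishes on $\Gamma_D$. We will use two simple facts.
\begin{itemize}
\item If $(S_\e-a_\e)^\pm$, with constants $a_\e$, is exponentially small in $L^2$ on an open set, then it tends to zero locally uniformly there. This follows from the H\"older bound.
\item A bound for $|\n u|$ by a continuous function, valid almost everywhere, can be integrated along curves in $\Ob$. To see this, translate short pieces of the curve into $\Omega$.
\end{itemize}

\begin{lemma}\label{lem:slope}
Let $\liminf S_\e\ge a$ locally uniformly on an open set $O\subset\Ob$. Then $u=0$ on $O\cap\{V<a\}$, and $|\n u|^2\le(V-a)^+$ almost everywhere in $O$.
\end{lemma}

\begin{proof}
We have $|\n u_\e|^2-\e\Delta u_\e=V_\e-S_\e+h(\rho_\e^2)$, and $h(\rho_\e^2)\to0$ where $u>0$. Test with nonnegative smooth functions supported in $O\cap\Omega\cap\{u>0\}$. Weak lower semicontinuity gives $|\n u|^2\le V-a$ there, and in particular $V\ge a$. Finally, $\n u=0$ almost everywhere on $\{u=0\}$.
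\end{proof}

We write $w_\e\preceq\phi$ on $O$ if $\limsup\e\log\|e^{\phi/\e}w_\e\|_{L^2(O)}\le0$. For continuous $\phi$, the relation $\rho_\e\preceq\phi$ means $u\ge\phi$. The next lemma is Agmon's estimate \cite{Agmon} in the form we need.

\begin{lemma}\label{lem:agmon}
Let $O\subset\Ob$ be open with $\overline O\cap\Gamma_D=\emptyset$, and let $\phi\ge0$ be Lipschitz on $\overline O$. Let $q$ be continuous and positive on $\overline O$, with $|\n\phi|^2\le q$. Let $w_\e\in H^1(\Omega)$ satisfy $0\le w_\e\le L\rho_\e$ and
\[
-\e^2\Delta w_\e+q_\e w_\e\le f_\e
\]
against nonnegative test functions with compact support in $O$, where $q_\e\to q$ uniformly and $f_\e\preceq\phi$. Suppose that each $y\in\partial O$ either has $\phi(y)\le u(y)$ or has a neighbourhood on which $w_\e=0$ for small $\e$. Then $w_\e\preceq\phi$ on $O$.
\end{lemma}

\begin{proof}
Fix $\kappa>0$ and $0<\vartheta<1$. There is a cut-off $\zeta$ with compact support in $O$ such that $e^{\phi/\e}w_\e\le e^{\kappa/\e}$ on $O\cap\{\zeta\ne1\}$ for small $\e$. Put $\psi=\zeta e^{\vartheta\phi/\e}$ and test with $\psi^2w_\e$:
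\[
\int\big(q_\e\psi^2-\e^2|\n\psi|^2\big)w_\e^2\le\int f_\e\psi^2w_\e.
\]
On $\{\zeta=1\}$ the bracket is at least $c\psi^2$, with $c>0$. The rest of the left-hand side is $O(e^{2\kappa/\e})$. Hence $\|e^{\vartheta\phi/\e}w_\e\|_{L^2(O)}\le Le^{\kappa/\e}$. Let $\kappa\to0$ and $\vartheta\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
Since $c\min\rho_\e^2\le P_\e\le L$, the limit $m$ exists along a subsequence and is finite. Lemma~\ref{lem:slope} with $a=0$ gives $u=0$ on $\{V<0\}$.

(i) On compact subsets of a cell, $\n S_\e$ is exponentially small in $L^2$. Apply Poincar\'e's inequality locally, and take a diagonal subsequence over the countably many cells.

(ii) Integrate the bound of Lemma~\ref{lem:slope} along a nearly minimizing curve from $x$ to $y$. The curve cannot reach $\partial A$, where $u=m$.

(iii) The upper bound follows from (ii) and Lemma~\ref{lem:slope}. For the lower bound let $x\in A$, $u(x)<t<m$ and $\kappa>0$. The set $F_\kappa=A\cap\{u\le t,\ V\le s+\kappa\}$ is compact. Apply Lemma~\ref{lem:agmon} to $\rho_\e$ with
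\[
O=A\cap\{u<t,\ V>s+\kappa\},\qquad q=V-s,\qquad\phi=\min\{t,\dd_s(\cdot,F_\kappa)\}.
\]
Here $\partial O\subset\{u=t\}\cup F_\kappa$, and $V<s$ on any contact in $A$. We obtain $u(x)\ge\dd_s(x,F_\kappa)$. Let $\kappa\to0$.

(iv) For $t<m$ there is no such component, by (i). If there is none for some $t$, then by compactness there is none for some $t+2\delta>t$. So there is a Lipschitz function with boundary values $U_i$ that is locally constant on $\{u<t+\delta\}$. Using it as a competitor for $P_\e$ gives $m\ge t+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
By the bounds of Section~2 we may assume that $V_\e\to V$ in $H^1\cap C(\Ob)$. Put $z_\e=S_\e-V_\e$.

\emph{Step 1: for each $\delta>0$ there is $c_\delta>0$ such that $\rho_\e\ge c_\delta$ on $\{z_\e\ge\delta\}$ for small $\e$.} Suppose instead that $z_\e(x_\e)\ge\delta$ and $\rho_\e(x_\e)\to0$. By Lemma~\ref{lem:scale} there are $R_\e\to\infty$, with $\e R_\e\to0$, such that $\rho_\e\to0$ uniformly on $B(x_\e,\e R_\e)$. In particular this ball misses $\Gamma_D$.

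Let $M_\e(r)$ be the maximum of $S_\e$ on $\Ob\cap\overline B(x_\e,\e r)$, and fix $\ell>0$. Since $M_\e$ is monotone and bounded, there are $r_\e<R_\e-\ell$ with $M_\e(r_\e+\ell)-M_\e(r_\e)\to0$. Apply Harnack's inequality to $M_\e(r_\e+\ell)-S_\e$ around a point where $M_\e(r_\e)$ is attained. It gives $S_\e\ge S_\e(x_\e)-o(1)$ on a ball $B\subset\Omega\cap B(x_\e,\e R_\e)$ of radius $c\ell\e$, where $c$ depends only on $\Omega$.

On $B$ we then have $-\e^2\Delta\rho_\e\ge\frac\delta2\rho_\e>0$. So the first Dirichlet eigenvalue of $-\e^2\Delta$ on $B$ is at least $\delta/2$. This is false for large $\ell$.

\emph{Step 2: the density.} Since $P_\e\le L$, Step~1 bounds $(z_\e-\delta)^+$ in $H^1$ for each $\delta>0$. Hence $z_\e^+\to z$ in $L^2$ along a subsequence.

Approximate $\sqrt g$ uniformly on bounded sets by Lipschitz functions $F$ that vanish on some $(-\infty,\delta]$ and satisfy $F(h(\rho_i^2))=\rho_i$. Then $F(z_\e)$ is a competitor in \eqref{energy} and is bounded in $H^1$. It follows that
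\[
\int_\Omega H(\rho_\e^2)-z_\e\rho_\e^2-\min_{t\ge0}\{H(t)-z_\e t\}\,dx\to0.
\]
The integrand is a continuous nonnegative function of the bounded pair $(\rho_\e^2,z_\e)$. It vanishes only when $\rho_\e^2=g(z_\e)$. Thus $\rho_\e^2-g(z_\e)\to0$ and $\rho_\e^2\to n=g(z)$ in $L^2$. Consequently $V=V_{\rm ext}+\Phi[n-C]$.

\emph{Step 3: the current.} The fields $\rho_\e^2\n S_\e$ are bounded in $L^2$, and a weak limit $j$ is orthogonal to $\n H_D^1$. Write
\[
\rho_\e^2\n S_\e=\rho_\e^2\n(z_\e-\delta)^++\rho_\e^2\n V_\e+\rho_\e^21_{\{z_\e\le\delta\}}\n z_\e.
\]
Since $\rho_\e\n z_\e$ is bounded in $L^2$, the last term is at most $L\sqrt{g(\delta)}+o(1)$ in $L^1$. The first term converges weakly to
\[
n\n(z-\delta)^+=\n\big(p(n)-p(g(\delta))\big)^+.
\]
Letting $\delta\to0$ gives $\n p(n)=j-n\n V\in L^2$. The traces of $(z_\e-\delta)^+$ pass to the limit and give the boundary values of $p(n)$.
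\end{proof}

\section{}

\begin{proof}[Proof of Lemma~\ref{lem:wells}]
Write $\tilde\dd$ for the distances formed with $\tilde V$. Lemma~\ref{lem:agmon} on $\Ob\setminus D$, with $q=\tilde V-U$, gives $u\ge\tilde\dd_U(\cdot,D)$. For $0<t<\tilde\mu$ the compact sets $\{\tilde\dd_U(\cdot,D_i)\le t\}$ are disjoint. A Lipschitz function equal to $s_i$ on the $i$th set is a competitor for $P_\e$ with $\beta=0$. Hence $m\ge\tilde\mu>0$. Since $u(x_i)=0$, the point $x_i$ lies in a cell, of some level $\sigma_i$. If $\tilde\dd_{\sigma_i}(x_i,\cdot)<\tilde\mu$ on $D_i$, then Proposition~\ref{prop:cells}(ii) shows that this cell contains $D_i$ and that $u<\tilde\mu$ there.

For $i\le M$ we have $\sigma_i=U_i$. Let $i>M$. In case (a), Theorem~\ref{thm:compact} gives $g(\sigma_i-V)=g(s_i-V)>0$ near $x_i$, so $\sigma_i=s_i$. In case (b), $\beta(\cdot,S_\e)$ is exponentially small in $L^2$ near $x_i$, so $|\sigma_i-s_i|\le\eta$. The number $\tilde\mu$ depends continuously on $\tilde V$, since it is realized by a curve in $\Gb$. The distances $\tilde\dd_{\sigma_i}$ are equi-Lipschitz and upper semicontinuous in the data. So for small $\omega$ the condition above follows from (O3).

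It remains to use Proposition~\ref{prop:cells}(iii) on $D_i$. Curves ending in $D_i\cap\{V<s_i\}$, whose closure is $K_i$, give $u\le\dd_{s_i}(K_i,\cdot)+o(1)$ as $\omega\to0$. For $\kappa>\omega$ we have $\tilde V-\sigma_i\ge(1-\omega/\kappa)(V-s_i)$ wherever $V>s_i+\kappa$. Hence
\[
u\ge(1-\omega/\kappa)^{1/2}\,\dd_{s_i}(\cdot,\{V\le s_i+\kappa\}).
\]
As $\kappa\to0$ the last distance converges uniformly to $\dd_{s_i}(\cdot,\{V\le s_i\})$. By (O3), this equals $\dd_{s_i}(\cdot,K_i)$ on $D_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kirchhoff}]
We drop the tildes, and $v_i$, $m_{ij}$ refer to the network of the sequence. Note that $v_i\le u<\mu\le m_{ij}$ on $D_i\cap\Gb$, so \eqref{junction} still holds.

Off $D$, the functions $F=(S_\e-a)^\pm$ are subsolutions of \eqref{eqS}. We combine this with \eqref{eqrho} through the identity
\[
\n(\rho F)\cdot\n\varphi=\n\rho\cdot\n(F\varphi)+\rho^2\n F\cdot\n(\varphi/\rho).
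\]
Since $h\ge0$, the functions $w_a^\pm=\rho_\e(S_\e-a)^\pm$ satisfy
\begin{equation}\label{sub}
-\e^2\Delta w_a^\pm+(V_\e-S_\e)w_a^\pm\le0\quad\text{in }\Ob\setminus D.
\end{equation}

\emph{Step 1: decay, level by level.} Let $R$ exceed all finite values of the $v_l$. For $a\notin\{\sigma_1,\dots,\sigma_N\}$ we claim that
\begin{equation}\label{decay}
w_a^+\preceq\phi_a:=\min\big\{R,\min_{\sigma_l>a}v_l\big\}\quad\text{on }\Ob\setminus D.
\end{equation}
We use downward induction over the gaps between the levels. For $a>U$ we have $w_a^+=0$. Otherwise let $s$ be the least level above $a$, and take $b$ slightly above $s$. By \eqref{sub},
\[
-\e^2\Delta w_a^++(V_\e-b)w_a^+\le(S_\e-b)^+w_a^+\le Lw_b^+.
\]
Here $w_b^+\preceq\phi_b$ by induction, and $\phi_b\ge\phi_a$. Also $|\n\phi_a|^2\le V-s$. So, given $0<\vartheta<1$, we have $|\n(\vartheta\phi_a)|^2\le V-b$ when $b$ is close to $s$. On the wells of level above $a$ we have $\phi_a\le u$, and near the other wells $w_a^+=0$. Lemma~\ref{lem:agmon} gives $w_a^+\preceq\vartheta\phi_a$, and \eqref{decay} follows. The choice $a=-1$ yields
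\begin{equation}\label{lower}
u\ge\min_lv_l\quad\text{on }\Gb.
\end{equation}

\emph{Step 2: the level is carried along minimizing curves.} Call $x\in\Gb$ \emph{visible from $j$} if $v_j<\min_{l\ne j}v_l$ on the whole of some curve realizing $v_j(x)$. We claim that in this case
\begin{equation}\label{visible}
u(x)=v_j(x),\qquad S_\e(x_\e)\to\sigma_j\ \text{ whenever }x_\e\to x.
\end{equation}
As long as $v_j<\mu$, the curve stays in the cell of $D_j$. There \eqref{visible} follows from Proposition~\ref{prop:cells} and \eqref{lower}. The rest of the curve misses $D$, because $\min_lv_l<\mu$ on $D\cap\Gb$.

Let $y$ be a point of this remaining part with $u(y)=v_j(y)$. By \eqref{lower}, $u\ge v_j$ on the closure of a small set $O=B(y,r)\cap\Ob$ away from $D$. Let $0<\kappa\le1$ and $a=\sigma_j-\kappa$. Since $S_\e<a$ wherever $w_a^->0$, \eqref{sub} gives
\[
-\e^2\Delta w_a^-+(V_\e-a)w_a^-\le0.
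\]
For a small $c>0$ independent of $\kappa$, the weight
\[
\phi=v_j+c\kappa\,(r-|\cdot-y|)
\]
satisfies $|\n\phi|\le\sqrt{V-\sigma_j}+c\kappa\le\sqrt{V-a}$. So $w_a^-\preceq\phi$ on $O$, by Lemma~\ref{lem:agmon}. Divide by $\rho_\e$. We find that $(S_\e-a)^-$ is exponentially small in $L^2$, locally in the open set
\[
O_\kappa=B(y,r/2)\cap\{u-v_j<c\kappa r/2\},
\]
which contains $y$. Hence $\liminf S_\e\ge\sigma_j-\kappa$ locally uniformly in $O_\kappa$. Lemma~\ref{lem:slope} then gives $|\n u|^2\le V-\sigma_j+\kappa$ there. Using all rational $\kappa$, we obtain
\[
|\n u|\le\sqrt{V-\sigma_j}+L(u-v_j)\quad\text{a.e. in }O_1.
\]
Along the curve, $v_j$ grows exactly at the rate $\sqrt{V-\sigma_j}$. By Gronwall's inequality, $u=v_j$ on a piece of the curve beyond $y$. By continuity, the equality therefore holds up to $x$.

At $y=x$, the argument also shows that $\liminf S_\e(x_\e)\ge\sigma_j$. For $a$ slightly above $\sigma_j$ we have $\phi_a(x)>v_j(x)=u(x)$. So \eqref{decay} makes $(S_\e-a)^+$ exponentially small near $x$. This proves \eqref{visible}.

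Every point of a tunnelling path of an unobstructed edge $ij$, except the junction, is visible from the well where the path starts. Indeed, $v_i<m_{ij}$ implies $v_j\ge m_{ij}$. Hence $u\le m_{ij}$ on these paths.

\emph{Step 3: a shell around $Q$.} Let $t$ be the least weight of the edges leaving $Q$. Let $Q'$ be the set of wells that are reached by such edges of weight $t$, and put $v_Q=\min_{k\in Q}v_k$. On $D_l\cap\Gb$, $l\notin Q$, we have $v_Q>t$. Otherwise we would find a junction with $v_l<\mu$, contrary to \eqref{junction}. Choose $\delta>0$ such that $v_Q>t+\delta$ there.

For small $\delta$, every point of $\{t<v_Q\le t+\delta\}\cap\{u\le t\}$ is visible from a well in $Q'$. To prove this, take points $y_\nu$ with $u(y_\nu)\le t<v_Q(y_\nu)$ and $v_Q(y_\nu)\to t$. By \eqref{lower}, along a subsequence there are $j\notin Q$ and $k\in Q$ with $v_j(y_\nu)\le t$ and $v_k(y_\nu)\to t$. Then $m_{kj}=t$, so $kj$ is essential and $j\in Q'$. Curves realizing $v_j(y_\nu)$ subconverge to a tunnelling path of $kj$. So eventually $v_l>v_j$ on them for all $l\ne j,k$. We also have $v_k>v_j$ on them. At the endpoint this is clear, and before it $v_j<t\le v_k$. Thus $y_\nu$ is visible from $j$ along a subsequence, which proves the assertion.

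\emph{Step 4: the current balance.} Assume that $\beta\ge0$ on the wells of $Q$, and that all levels in $Q'$ are below $\sigma$. Choose $a$ strictly between these levels and $\sigma$. Let $\chi$ be $1$ on the wells of $Q$ and $0$ on the other wells. On $\Gb$ let it be a Lipschitz function of $v_Q$ that equals $1$ for $v_Q\le t+\delta/2$ and $0$ for $v_Q\ge t+\delta$. Then $\chi$ is Lipschitz on $\Ob$, and its gradient is supported in the compact shell $\Sigma=\{t+\delta/2\le v_Q\le t+\delta\}$.

By Steps 2 and 3, $S_\e<a$ near $\Sigma\cap\{u\le t\}$ for small $\e$. On the rest of $\Sigma$ we have $u\ge t+2\delta'$ for some $\delta'>0$. Testing \eqref{eqpen} with $\chi^2(S_\e-a)^+$ gives
\[
\int_\Omega\rho_\e^2\big|\n\big(\chi(S_\e-a)^+\big)\big|^2\le\int_\Sigma(w_a^+)^2|\n\chi|^2\le e^{-2(t+\delta')/\e}
\]
for small $\e$. So $\chi(S_\e-a)^+$ is asymptotically constant, locally in $L^2$, on each component of $\{u<t+\delta'\}$.

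By Step 2, one such component contains a pair of tunnelling paths joining a well of $Q$ to a well of $Q'$. Near the first well the function tends to $\sigma-a>0$, and near the second it vanishes. This is a contradiction. The case of reversed inequalities is the same, with $(S_\e-a)^-$ in place of $(S_\e-a)^+$.
\end{proof}

\end{document}
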